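# Extreme Liftings of Lattice-Free Polytopes from Branching Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey studied how to lift integer variables into the inequality $\pi$ of a maximal lattice-free triangle. For the triangles whose lifting is not unique, they obtained a minimal lifting under a sufficient condition. We construct minimal liftings with no such condition, for every lattice-free polytope in $\mathbb R^n$ and for arbitrary real data.

The construction starts from a branching tree which proves that the polytope is lattice-free. We show that a tree with $n^{O(n)}$ leaves can be chosen so that the lifting is piecewise linear and uses only the slopes of $\pi$. The lifted inequality is then extreme for the mixed integer infinite group problem whenever $\pi$ is extreme for the continuous problem. For a maximal lattice-free polytope, larger trees of the same kind reproduce any given minimal lifting exactly on any given finite set of columns. For two rows, trees with four leaves give a closed formula for all maximal lattice-free quadrilaterals and for all maximal lattice-free triangles with non-unique lifting. For these triangles the formula is always extreme.

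## 1 Introduction

Andersen et al. [1] and Borozan and Cornuéjols [11] showed that the strongest inequalities for the system

$$f+\sum_{w} w\,y(w)\in\mathbb Z^n,\qquad y\ge 0 \text{ with finite support}, \tag{1}$$

have the form $\sum_w\pi(w)y(w)\ge1$, where $\pi$ is the gauge of $P-f$ and $P$ is a maximal lattice-free convex set. A simplex tableau also has nonbasic integer variables. The coefficient $\phi^0(u)=\min_{m\in\mathbb Z^n}\pi(u+m)$, called the trivial lifting, is always valid for them, but it may be too large. The starting point of this paper is the following result.

**Theorem 1 (Dey and Wolsey [18]).** *Let $P$ be a maximal lattice-free triangle. If $P$ has integral vertices, or a side with several integral points in its relative interior, then $\phi^0$ is the only minimal lifting. In the remaining case (Type 3), $\phi^0$ is not minimal. Lifting one specified column and applying the fill-in procedure then gives a minimal lifting, provided that the coefficient of this column takes a specified value.* □

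Quadrilaterals were considered in [19]. The first half of Theorem 1 has since grown into a theory of unique lifting in any dimension [2, 4, 6, 9, 12]. For the second half, Basu, Dey and Paat [7] studied which coefficients become fixed once one column has been lifted, and proved that all of them do for certain Type 3 triangles.

Another line of work approximates minimal functions of the pure integer group problem by extreme ones [8, 25], or interpolates them on finite groups in the case of one row [24]. These results do not prescribe the coefficients of the continuous variables. In the lifting problem those coefficients must be kept.

Our goal is to construct extreme liftings of a given $\pi$, with no condition on the shape of $P$ or on the rationality of the data. Sect. 2 gives tests for minimality and extremality. In Sect. 3 we turn branching proofs into minimal liftings. In Sect. 4 we obtain a closed formula for every Type 3 triangle and every maximal lattice-free quadrilateral (Theorem 4). In Sect. 5 we construct, for every lattice-free polytope, a minimal lifting that has only the slopes of $\pi$ and is extreme if $\pi$ is (Theorem 5). In Sect. 6 we prove that, for maximal lattice-free polytopes, such functions interpolate every minimal lifting on every finite set (Theorem 6). Sect. 7 contains closing remarks.

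## 2 Preliminaries

Throughout, $P\subset\mathbb R^n$ is a polytope that has $f$ in its interior and is *lattice-free*, i.e., its interior contains no integral point. We write

$$P=\{z\mid g_j(z)\le0,\ j\in J\},\qquad g_j(z)=a^j\cdot(z-f)-1,\qquad \pi(w)=\max_{j\in J}a^j\cdot w,$$

with one index $j$ for each facet. Since $P$ is bounded, $\pi(w)>0$ for $w\ne0$. Put $r=-f$. Functions on $\mathbb R^n/\mathbb Z^n$ are treated as periodic functions on $\mathbb R^n$.

**Definition 1 (Johnson [22]).** *A solution of the mixed integer infinite group problem $MI$ is a pair of finitely supported functions $x:\mathbb R^n\to\mathbb Z_+$ and $y:\mathbb R^n\to\mathbb R_+$ with*
$$f+\sum_u u\,x(u)+\sum_w w\,y(w)\in\mathbb Z^n.$$
*Let $\phi\ge0$ be periodic and let $\mu\ge 0$ be positively homogeneous. The pair $(\phi,\mu)$ is valid if $\sum_u\phi(u)x(u)+\sum_w\mu(w)y(w)\ge1$ for all solutions. A valid pair is minimal if no other valid pair lies below it pointwise. It is extreme if it is not the average of two different valid pairs.* □

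The same terms apply to a single function $\mu$ and the system (1).

**Definition 2.** *A lifting is a function $\phi$ such that $(\phi,\pi)$ is valid. It is minimal if no other lifting lies below it. It is rigid if no other lifting gives equality at all the solutions at which $(\phi,\pi)$ gives equality.* □

By Zorn's lemma, there is a minimal lifting below every lifting. We call $\phi$ *symmetric* if $\phi(u)+\phi(r-u)=1$ for all $u$. We use two known results.

**Theorem 2.**

1. *([5, 11]) Minimal functions for (1) are sublinear. If $P$ is a maximal lattice-free convex set, then $\pi$ is minimal for (1). In that case $(\phi,\pi)$ is a minimal pair for every minimal lifting $\phi$.*
2. *([22]) If $(\phi,\pi)$ is a minimal pair, then $\phi$ is subadditive and symmetric, $\phi\le\pi$, and $\pi(w)=\lim_{t\to0^+}\phi(tw)/t$.* □

**Proposition 1.** *A nonnegative, periodic, subadditive and symmetric function $\phi\le\pi$ is a minimal lifting.*

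*Proof.* We have $\phi(0)=0$, and so $\phi(r)=1$. By subadditivity, the left-hand side of the inequality is at least $\phi(r)$ at every solution. Every lifting $\phi'$ satisfies $\phi'(u)+\phi'(r-u)\ge1$. Hence $\phi'\le\phi$ implies $\phi'=\phi$. □

A continuous function is *piecewise linear* if $\mathbb R^n$ is the union of a locally finite family of full-dimensional polytopes, called cells, on each of which it is affine. Its gradients on the cells are its *slopes*. The next test follows the idea of the two-slope theorem of Gomory and Johnson [21].

**Proposition 2.** *Let $\phi$ be as in Proposition 1 and piecewise linear. Suppose that there is $d\neq0$ such that every slope $b\notin\{a^j\mid j\in J\}$ of $\phi$ satisfies $b\cdot d=\pi(d)$. Then $\phi$ is rigid. If $\pi$ is extreme for (1), then $(\phi,\pi)$ is extreme for $MI$.*

*Proof.* Let $\phi'$ be a lifting that gives equality wherever $\phi$ does. Then $\phi'$ is symmetric and $\phi'(r)=1$, so $\phi'(0)=0$. Consider the solution with integer columns $u$ and $r-u-w$ and continuous column $w$. By symmetry it gives

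$$\phi'(u+w)\le\phi'(u)+\pi(w),$$

with equality whenever $\phi(u+w)=\phi(u)+\pi(w)$. Therefore $D=\phi'-\phi$ is continuous. Moreover, $D(u+w)=D(u)$ whenever $u$ and $u+w$ lie in a cell of slope $b$ and $b\cdot w=\pi(w)$.

For $b=a^j$, these vectors $w$ form a full-dimensional cone. So $D$ is locally constant in the interior of such a cell, and hence constant on the cell. On every other cell, $D$ is constant in the direction $d$. Thus $D$ is constant on each line parallel to $d$.

Each such line meets a cell whose slope is one of the $a^j$. Otherwise $\phi$ would increase along it at the rate $\pi(d)>0$, although $0\le\phi\le1$. So the continuous function $D$ takes only countably many values. It is therefore constant, and $D(0)=0$.

Finally, let $\pi$ be extreme and let $(\phi,\pi)$ be the average of valid pairs $(\phi_1,\pi_1)$ and $(\phi_2,\pi_2)$. Then $\pi_1=\pi_2=\pi$. Both $\phi_i$ are liftings that give equality wherever $\phi$ does, so both equal $\phi$. □

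## 3 Coefficients for Integer Variables: Branching Procedure

**Definition 3.** *A branching tree is a finite rooted tree in which each internal node $\nu$ has two children and carries a function $h_\nu(z)=c^\nu\cdot z+d_\nu$, with $c^\nu\in\mathbb Z^n$ and $d_\nu\in\mathbb Z$. The edges to the children $\nu^+$ and $\nu^-$ have the labels $h_\nu$ and $-1-h_\nu$. The labels of a node are those on its path from the root. Its region is the set on which all its labels are nonnegative.* □

The vector $c^\nu$ need not be primitive, and it may be zero.

**Definition 4.** *A branching proof $T$ for $P$ is a branching tree together with, for each leaf $\ell$, a nonnegative combination $q_\ell$ of the labels of $\ell$ such that $q_\ell(f)=-1$ and $q_\ell\le0$ on $P$. It is a facet proof if each $q_\ell$ equals one of the affine functions $g_j$.* □

Let $N$ be the set of internal nodes and let $C$ be the matrix with rows $c^\nu$, $\nu\in N$. For an ancestor $\nu$ of $\ell$, let $\lambda_{\ell\nu}\ge0$ be the multiplier in $q_\ell$ of the label that leaves $\nu$. Set $\epsilon_{\ell\nu}=\pm1$ according to whether the path to $\ell$ passes through $\nu^\pm$. For $s\in\mathbb R^N$ define

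$$L_\ell(s)=\sum_{\nu\text{ ancestor of }\ell}\epsilon_{\ell\nu}\lambda_{\ell\nu}s_\nu,\qquad \Psi(s)=\max_\ell L_\ell(s).$$

If $b^\ell$ is the gradient of $q_\ell$, then Definition 4 gives

$$L_\ell(Cw)=b^\ell\cdot w\le\pi(w)\qquad\forall w\in\mathbb R^n. \tag{2}$$

**Definition 5 (Branching function).** *The proof $T$ is reduced if $\Psi(s)>0$ for all $s\ne0$. In this case let*

$$\phi^T(u)=\min_{m\in\mathbb Z^N}\Psi(Cu+m). \tag{3}$$
□

The integer $m_\nu$ modifies the disjunction at $\nu$ by a multiple of the variable $x(u)$. This is the strengthening idea of Balas and Jeroslow [3], applied separately at each node. The nested structure of (3) is related to the sequential-merge functions of Dey and Richard [17], the coproducts of [2, 9], and the generalized cross-polyhedra of [10].

**Proposition 3.**

1. *If all the multipliers $\lambda_{\ell\nu}$ are positive, then $T$ is reduced.*
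2. *Every branching proof can be pruned to a reduced one, whose leaves are some of the original leaves with the same functions $q_\ell$.*

*Proof.* Given $s$, walk down from the root, choosing $\nu^+$ exactly when $s_\nu\ge0$. At the final leaf $L_\ell(s)\ge0$, so $\Psi\ge0$ always. If $s\ne0$, walk first to a node of least depth with $s_\nu\neq0$ and then follow the signs. With positive multipliers this gives $L_\ell(s)>0$, which proves (1.).

For (2.), $\Psi\ge0$ implies that there is a nonzero $\theta\ge0$ with $\sum_\ell\theta_\ell L_\ell=0$. Choose one with minimal support $S$. Suppose that only one child of $\nu$ leads to leaves in $S$. All the terms in $s_\nu$ then have the same sign, so $\lambda_{\ell\nu}=0$ for these leaves.

Delete the nodes that lead to no leaf of $S$, and suppress the nodes left with one child. The functions $q_\ell$, $\ell\in S$, are unchanged, and $|S|-1$ internal nodes remain. By minimality of $S$, the relation $\theta$ is the only linear relation among the forms $L_\ell$, $\ell\in S$, up to scaling. So these forms have rank $|S|-1$. If they are all nonpositive at $s$, the relation forces them all to vanish, and $s=0$. □

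**Theorem 3.** *Let $T$ be a reduced branching proof for $P$. Then $\phi^T$ satisfies the hypotheses of Proposition 1, and so is a minimal lifting. It is piecewise linear, with slopes among the vectors $b^\ell$.*

*Proof.* The function $\Psi$ is sublinear and positive outside the origin. Hence the minimum in (3) is attained, and $\phi^T$ is nonnegative, periodic and subadditive. Taking $m=0$ and using (2) gives $\phi^T\le\pi$.

For $u\in[0,1]^n$ only finitely many $m$ matter in (3). There $\phi^T$ is a minimum of maxima of finitely many functions $b^\ell\cdot u+L_\ell(m)$. Together with periodicity, this proves the last assertion. It remains to prove symmetry, which we do in three steps.

*Step 1: a recursion.* Let $\nu$ be a node with proper ancestors $\nu_1,\dots,\nu_p$, listed from the root. For $t\in\mathbb R^p$ define

$$F_\nu(u,t)=\inf_s\ \max_\ell\Big(\sum_{k=1}^p\lambda_{\ell\nu_k}t_k+\sum_{\rho}\epsilon_{\ell\rho}\lambda_{\ell\rho}s_\rho\Big).$$

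Here $\ell$ ranges over the leaves of the subtree rooted at $\nu$, and $\rho$ over the ancestors of $\ell$ in that subtree. The infimum is over $s_\rho\in c^\rho\cdot u+\mathbb Z$. The function $F_\nu$ is nondecreasing in $t$, and at the root it equals $\phi^T$.

Since $T$ is reduced, there is a relation $\sum_\ell\theta_\ell L_\ell=0$ with all $\theta_\ell>0$. Average the terms of the maximum with the weights $\theta_\ell$. All the $s_\rho$ cancel, and we get a lower bound on $F_\nu$ that is linear in $t$. If $p\ge1$, its coefficient of $t_p$ is positive, because in a reduced proof each variable occurs with both signs among the $L_\ell$. So $F_\nu$ is finite and tends to $+\infty$ as $t_p\to+\infty$.

Let $\nu$ be internal, and fix $u$ and $t$. For $s\in\Gamma=c^\nu\cdot u+\mathbb Z$ put

$$A(s)=F_{\nu^+}(u,(t,s)),\qquad B(s)=F_{\nu^-}(u,(t,-s)).$$

The two subtrees have disjoint sets of variables. Hence

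$$F_\nu(u,t)=\min_{s\in\Gamma}\max\{A(s),B(s)\}. \tag{4}$$

*Step 2: a minimax identity.* The function $A$ is nondecreasing, $B$ is nonincreasing, and both are unbounded above. We claim that

$$\min_{s\in\Gamma}\max\{A(s),B(s)\}=\max_{s\in\Gamma}\min\{A(s),B(s-1)\}. \tag{5}$$

Let the left side have the value $v$, attained at $s_0$. If $s\le s_0$ then $A(s)\le v$, and if $s>s_0$ then $B(s-1)\le v$. So the right side is at most $v$.

The sets $\{A\ge v\}$ and $\{B\ge v\}$ are nonempty and cover $\Gamma$. The first is closed upwards and the second downwards. Hence some $s$ has $A(s)\ge v$ and $B(s-1)\ge v$. This proves (5).

*Step 3: induction.* Let $\tau\in\mathbb R^p$ list the negatives of the values at $f$ of the labels of $\nu$. We show, from the leaves upwards, that

$$F_\nu(u,t)+F_\nu(r-u,\tau-t)=1. \tag{6}$$

At a leaf $\ell$ the left side is $-q_\ell(f)=1$.

At an internal node put $\eta=h_\nu(f)$. The vectors $\tau$ of the two children are $(\tau,-\eta)$ and $(\tau,1+\eta)$. As $s$ runs through $\Gamma$, the number $-\eta-s$ runs through $c^\nu\cdot(r-u)+\mathbb Z$. The induction hypothesis gives

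$$F_{\nu^+}\big(r-u,(\tau-t,-\eta-s)\big)=1-A(s),$$
$$F_{\nu^-}\big(r-u,(\tau-t,\eta+s)\big)=1-B(s-1).$$

By (4), $F_\nu(r-u,\tau-t)=1-\max_s\min\{A(s),B(s-1)\}$. Now (5) gives (6). At the root, (6) says that $\phi^T$ is symmetric. □

Proposition 2 now has the following consequence.

**Corollary 1.** *If $T$ is a reduced facet proof, then $\phi^T$ is a rigid minimal lifting with slopes among the $a^j$. If in addition $\pi$ is extreme for (1), then $(\phi^T,\pi)$ is extreme for $MI$.* □

## 4 Type 3 Triangles and Quadrilaterals

Let $n=2$. The trees of this section are the cross and crooked cross disjunctions, which Dash, Dey and Günlük [15] related to maximal lattice-free polygons. We attach to $P$ four affine functions $e_{00},e_{01},e_{10},e_{11}$ that are nonpositive on $P$.

**Construction 1 (quadrilaterals).** A maximal lattice-free quadrilateral has one integral point in the relative interior of each side, and these points span a parallelogram of area one [19]. After an affine unimodular transformation they form $\{0,1\}^2$. Let $e_{ij}\le0$ be the inequality of the side through $(i,j)$. □

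**Construction 2 (Type 3 triangles).** After an affine unimodular transformation, $P=\{e_{00},e_{01},e_{10}\le0\}$, where $0<\alpha,\beta,\gamma<1$ and

$$\begin{aligned}
e_{10}&=\alpha(z_1-1)+(1-\alpha)(-z_2),\\
e_{00}&=(1-\beta)(-z_1)+\beta(-z_1-z_2),\\
e_{01}&=\gamma(-z_1)+(z_1+z_2-1).
\end{aligned}$$

We add the redundant function

$$e_{11}=(1-\gamma)e_{10}+(1-\alpha)e_{01}=(1-\gamma)(z_1-1)+\gamma(1-\alpha)(z_2-1). \qquad\square$$

To justify this normal form, note that the three integral points of $P$ span a unimodular triangle. Let $\zeta_1,\zeta_2,\zeta_3$ be its barycentric coordinates, with indices modulo 3. The side through the $i$-th point is given by $\alpha_i\zeta_{i+1}+\zeta_{i+2}\ge0$, with $\alpha_i>0$.

The integral point with $\zeta_i=-1$ and $\zeta_{i+1}=\zeta_{i+2}=1$ is not in $P$. Hence $\alpha_{i+1}<1$ or $\alpha_{i+2}>1$, for each $i$. So the $\alpha_i$ are all less than 1 or all greater than 1, and reversing the cyclic order exchanges the two cases. In the first case take $z_1=\zeta_1$, $z_2=\zeta_3$ and $(\alpha,\beta,\gamma)=(\alpha_1,\alpha_2,\alpha_3)$.

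**Theorem 4.** *Let $P$ be a Type 3 triangle or a maximal lattice-free quadrilateral, in the above coordinates, and let $f$ be any interior point. Put $b^{ij}=-\nabla e_{ij}/e_{ij}(f)$ and*

$$\phi(u)=\min_{k\in\mathbb Z}\ \max_{i\in\{0,1\}}\ \min_{l\in\mathbb Z}\ \max_{j\in\{0,1\}}\ b^{ij}\cdot(u_1+k,\ u_2+l). \tag{7}$$

*Then $(\phi,\pi)$ is minimal for $MI$ and $\phi$ is rigid. The pair is extreme for every Type 3 triangle, and for every quadrilateral for which $\pi$ is extreme for (1).*

*Proof.* Put $z_1-1$ at the root and $z_2-1$ at its plus child. At its minus child put $z_2-1$ for a quadrilateral, and $z_1+z_2-1$ for a triangle.

Each $e_{ij}$ is a combination, with positive multipliers, of the two labels of one leaf. For triangles this is displayed in Construction 2. For quadrilaterals it holds because $e_{ij}$ vanishes at $(i,j)$ and is negative at the adjacent corners of the square. Dividing by $-e_{ij}(f)$ gives a branching proof $T$, which is reduced by Proposition 3.

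In (4), write the variable of the root as $u_1+k$. Write the variable of a child as $u_2+l$, or as $(u_1+k)+(u_2+l)$ if the child carries $z_1+z_2-1$. This turns $\phi^T$ into (7). Minimality follows from Theorems 3 and 2.

For a quadrilateral, $T$ is a facet proof and Corollary 1 applies. For a triangle, the only possible slope that is not an $a^j$ is $b^{11}$. Let $v$ be the vertex of $P$ with $e_{10}(v)=e_{01}(v)=0$, and let $d=v-f$. Then $e_{11}(v)=0$, so $b^{11}\cdot d=1=\pi(d)$, and Proposition 2 applies.

Finally, $\pi$ is extreme for a triangle [13]. We recall the argument, which needs no rationality. If $\pi$ is the average of valid functions $\pi_1$ and $\pi_2$, then both are minimal, hence sublinear. So both are linear on the three cones on which $\pi$ is linear. On the boundary of $P$, the function $\pi_1(z-f)-1$ therefore agrees with an affine function. This function vanishes at the three integral points, which are not collinear. Hence $\pi_1=\pi$. □

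The quadrilaterals with extreme $\pi$ are described by the ratio condition of Cornuéjols and Margot [13].

Exchanging the two middle operations in (7) gives back $\phi^0$. The whole improvement thus comes from letting $l$ depend on $i$. Each inner minimum is found by rounding, up or down, the point at which two lines cross.

*Example 1.* Take $\alpha=1/2$, $\beta=1/3$, $\gamma=2/5$ and $f=(1/2,1/2)$. This is the example of [18] with the coordinates exchanged. We have

$$b^{10}=(1,-1),\quad b^{11}=(\tfrac32,\tfrac12),\quad b^{00}=(-\tfrac32,-\tfrac12),\quad b^{01}=(3,5).$$

At $u=(0.2,0.1)$ the trivial lifting equals $1.1$. In (7) the best choice is $k=0$. The branch $i=1$ gives $0.35$ with $l=0$, and the branch $i=0$ gives $0.15$ with $l=-1$. So $\phi(u)=0.35$. In the same way $\phi(r-u)=0.65$. □

## 5 Lattice-Free Polytopes in Any Dimension

Branching trees whose leaf regions avoid the interior of $P$ are provided by Lenstra's argument [26]; see also [16]. A facet proof requires more. Each leaf must yield a single $g_j$, which may be irrational, and must yield it with exactly the right constant term.

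We handle irrational functions by Diophantine approximation, in the manner of Frank and Tardos [20] and Dadush and Tiwari [14].

**Proposition 4.** *Let $R\subset\mathbb R^n$ be a polytope and let $g$ be a real affine function. There is a branching tree with at most $2n+1$ leaves such that the intersection of $R$ with each leaf region lies in $\{g\ge0\}$ or in $\{g<0\}$.*

*Proof.* If $R$ is empty or $g$ is constant on $R$, no branching is needed. Otherwise, Dirichlet's theorem gives arbitrarily large $\kappa>0$ for which all coefficients of $\kappa g$ are arbitrarily close to integers. So there is an integral affine function $h$ with $|h-\kappa g|<1$ on $R$. For large $\kappa$ it is not constant on $R$.

Two branchings produce the cases $h\ge1$, $h\le-1$ and $h=0$. On $R$, the first implies $g>0$ and the second implies $g<0$. In the third case the dimension of $R$ drops, and we repeat. □

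**Theorem 5.** *Every lattice-free polytope $P\subset\mathbb R^n$, with any interior point $f$, has a reduced facet proof $T$ with $n^{O(n)}$ leaves. The function $\phi^T$ is a rigid, piecewise linear minimal lifting with slopes among the $a^j$. If $\pi$ is extreme for (1), then $(\phi^T,\pi)$ is extreme for $MI$.*

*Proof.* Let $K(\nu)$ be the cone of affine functions generated by the labels of $\nu$. Call $\nu$ *closed* if $K(\nu)$ contains some $g_j$. By Proposition 3 and Corollary 1, it suffices to build a tree of the stated size whose leaves are all closed.

Call $\nu$ *bounded* if $1\in K(\nu)$ and the gradients of its labels positively span $\mathbb R^n$. Descendants of a bounded node are bounded. The region of a bounded node is a polytope, possibly empty, and

$$\text{every affine function that is nonnegative on this region lies in }K(\nu). \tag{8}$$

For a nonempty region, (8) is the affine form of Farkas' lemma together with $1\in K(\nu)$. For an empty region, Farkas' lemma gives $-1\in K(\nu)$, and then $K(\nu)$ contains all affine functions.

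*Step 1: every leaf is made closed or bounded.* The vectors $a^j$ positively span $\mathbb R^n$. By Steinitz's theorem, so do those indexed by some $J_0\subseteq J$ with $|J_0|\le2n$. This property is stable under small perturbations.

For each $j\in J_0$ choose $n+1$ rational points near $a^j$ that contain $a^j$ in their convex hull. Clearing denominators, we obtain an integer $M\ge3$ and integral vectors $c^{j0},\dots,c^{jn}$ with two properties:

- $Ma^j=\sum_l\mu_{jl}c^{jl}$, where $\mu_{jl}\ge0$ and $\sum_l\mu_{jl}=1$;
- every choice of one vector $c^{jl}$ for each $j\in J_0$ positively spans $\mathbb R^n$.

For $\sigma\in\{2,M\}$, let $h_{jl}$ be the integral affine function with gradient $c^{jl}$ and $-\sigma-1<h_{jl}(f)\le-\sigma$. Then

$$\frac1M\sum_l\mu_{jl}h_{jl}=g_j+\kappa_j,\qquad 1-\frac{\sigma+1}{M}<\kappa_j\le1-\frac\sigma M .$$

Thus the constant $\kappa_j$ is positive if $\sigma=2$ and nonpositive if $\sigma=M$.

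Define a tree $T_\sigma$ as follows. Take the indices $j\in J_0$ in turn. Branch on $h_{j0},\dots,h_{jn}$ until a minus edge is taken, and then pass to the next index. If all $n+1$ edges for some $j$ are plus edges, stop. This tree has at most $(n+2)^{2n}$ leaves, of two kinds.

(a) The path stopped at an index $j$. Then $g_j+\kappa_j$ lies in the cone of the leaf.

(b) The path has a label $-1-h_{jl}$ for every $j\in J_0$. The gradients of these labels positively span $\mathbb R^n$, and their values at $f$ are positive. A positive combination of them is therefore a positive constant, so the leaf is bounded.

Now put the constant function $h=1$ at the root, so that its two labels are $1$ and $-2$. Attach $T_M$ below the label $1$ and $T_2$ below the label $-2$. At a leaf of kind (a), a nonnegative multiple of the root label cancels $\kappa_j$. So these leaves are closed.

*Step 2: the regions of bounded leaves are separated from $\operatorname{int}P$.* We use the flatness theorem [23]. There is $\omega=O(n^2)$ such that every convex body of dimension at most $n$ without interior lattice points has lattice width at most $\omega$.

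Below each bounded leaf, apply the following recursion to affine subspaces $E$ spanned by integral points, starting with $E=\mathbb R^n$. If $E$ misses $\operatorname{int}P$, stop. This is always the case when $E$ is a point.

Otherwise apply the flatness theorem in $E$. We obtain a primitive functional of the lattice of $E$, which extends to an integral vector $c$. So $c\cdot(E\cap\mathbb Z^n)=\mathbb Z$, and $c\cdot(P\cap E)$ is an interval $[v,v']$ with $0<v'-v\le\omega$. Successive branchings produce the cases

$$c\cdot z\le\lfloor v\rfloor,\qquad c\cdot z=k\quad(\lfloor v\rfloor<k<\lceil v'\rceil),\qquad c\cdot z\ge\lceil v'\rceil .$$

The first and last cases miss $E\cap\operatorname{int}P$. In the others, continue with $E\cap\{c\cdot z=k\}$. The recursion has at most $(\omega+3)^n$ leaves.

*Step 3: one facet is selected at each leaf.* Let $R$ be the region of a leaf created in Step 2. It misses $\bigcap_j\{g_j<0\}$, and all these half-spaces contain $f$. By Helly's theorem there is $J'\subseteq J$ with $|J'|\le n$ such that $R$ misses $\bigcap_{j\in J'}\{g_j<0\}$.

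Apply Proposition 4 for each $j\in J'$ in turn. Each resulting region lies in some $\{g_j\ge0\}$, or else lies in $\{g_j<0\}$ for all $j\in J'$ and is empty. In both cases the leaf is closed by (8).

The final tree has at most $2(n+2)^{2n}(\omega+3)^n(2n+1)^n=n^{O(n)}$ leaves. □

## 6 Prescribed Coefficients on Finitely Many Columns

When the lifting is not unique, one would like to choose which columns receive small coefficients. The main result of this section shows that facet proofs allow every possible choice. Its proof adds one coordinate for each column, a device taken from Conforti, Cornuéjols and Zambelli [12]; see also [7].

**Theorem 6.** *Let $P\subset\mathbb R^n$ be a maximal lattice-free polytope, let $\phi^*$ be a minimal lifting, and let $G\subset\mathbb R^n$ be finite. There is a reduced facet proof $T$ for $P$ such that*

$$\phi^T(u)=\phi^*(u)\qquad\forall u\in G.$$

*The number of leaves of $T$ is bounded in terms of $n$ and $|G|$ alone. The function $\phi^T$ is rigid and piecewise linear, with slopes among the $a^j$. If $\pi$ is extreme for (1), then $(\phi^T,\pi)$ is extreme for $MI$.*

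*Proof.* *Step 1: the zeros of $\phi^*$.* By Theorem 2, $\phi^*$ is subadditive and $\phi^*\le\pi$, so $\phi^*$ is continuous. Its zero set $\Lambda$ contains $\mathbb Z^n$. The set $\Lambda/\mathbb Z^n$ is a closed subsemigroup of a compact group, and hence a subgroup.

The closed group $\Lambda$ contains no line, since $\lim_{t\to0^+}\phi^*(tw)/t=\pi(w)>0$ for $w\ne0$. So $\Lambda$ is a lattice, and $\phi^*$ is $\Lambda$-periodic by subadditivity.

*Step 2: a larger polytope.* Let $u^1,\dots,u^k$ be the points of $G\cup(r-G)$ outside $\Lambda$. Put $p_i=\phi^*(u^i)>0$ and $M=1+\sum_ip_i$. For $(w,\xi)\in\mathbb R^n\times\mathbb R^k$ define

$$\hat\pi(w,\xi)=\pi\Big(w-\sum_i\xi_iu^i\Big)+\sum_ip_i\xi_i+M\delta(\xi),\qquad \delta(\xi)=\max\{0,-\xi_1,\dots,-\xi_k\}.$$

The last two terms add up to at least $\delta(\xi)+\sum_ip_i\max\{\xi_i,0\}$. So $\hat\pi$ is positive outside the origin. Hence

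$$\hat P=\{(z,\xi)\mid\hat\pi(z-f,\xi)\le1\}$$

is a polytope with $(f,0)$ in its interior.

Let $(z,\xi)\in\Lambda\times\mathbb Z^k$. If some $\xi_i$ is negative, then $\hat\pi(z-f,\xi)\ge\delta(\xi)\ge1$. Otherwise subadditivity gives $\hat\pi(z-f,\xi)\ge\phi^*(z-f)=\phi^*(r)=1$. Thus $\hat P$ is lattice-free with respect to $\Lambda\times\mathbb Z^k$.

*Step 3: restriction.* Apply Theorem 5 to $\hat P$, using a basis of $\Lambda\times\mathbb Z^k$ as coordinates. In the resulting proof, set $\xi=0$ in every label. The labels take integer values on $\Lambda\supseteq\mathbb Z^n$. Each facet function of $\hat P$ comes from a linear piece of $\hat\pi$, and so restricts to some $g_j$. The forms $L_\ell$ do not change. We therefore obtain a reduced facet proof $T$ for $P$, with $(n+k)^{O(n+k)}$ leaves and $k\le2|G|$.

Let $(C\ \ C')$ be the matrix of gradients before the restriction. Then $C'$ is integral, and $Cu$ is integral for $u\in\Lambda$. In particular $\phi^T=0=\phi^*$ on $\Lambda$. Let $e^i$ be the $i$-th unit vector of $\mathbb R^k$. Taking $m=C'e^i$ in (3), and using (2) for $\hat P$, gives

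$$\phi^T(u^i)\le\Psi(Cu^i+C'e^i)\le\hat\pi(u^i,e^i)=p_i .$$

Hence $\phi^T\le\phi^*$ on $G\cup(r-G)$. Both functions are symmetric, so they agree on this set. The remaining assertions follow from Corollary 1. □

In [18] a particular column is lifted first, and its coefficient must satisfy a condition. The next corollary allows any finite set of columns and any valid coefficients.

**Corollary 2.** *Let $P$ be a maximal lattice-free polytope such that $\pi$ is extreme for (1), for instance a Type 3 triangle. Let $G\subset\mathbb R^n/\mathbb Z^n$ be finite. Let $V:G\to\mathbb R_+$ be such that*

$$\sum_{u\in G}V(u)x(u)+\sum_w\pi(w)y(w)\ge1$$

*holds for all solutions of $MI$ whose integer columns lie in $G$. Then there is an extreme pair $(\phi,\pi)$ with $\phi\le V$ on $G$, where $\phi$ is piecewise linear with slopes among the $a^j$.*

*Proof.* The function equal to $V$ on $G$ and to $\phi^0$ elsewhere is a lifting, because an integer column outside $G$ can be replaced by a continuous column of the same cost. Apply Theorem 6 to a minimal lifting below it. □

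**Corollary 3.** *For a maximal lattice-free polytope, the functions $\phi^T$ of reduced facet proofs are dense among all minimal liftings in the uniform norm. In particular, every minimal lifting of a Type 3 triangle is a uniform limit of piecewise linear liftings $\phi$ with three slopes for which $(\phi,\pi)$ is extreme.*

*Proof.* All minimal liftings satisfy $\phi(u+w)-\phi(u)\le\pi(w)$, so they share a Lipschitz constant. Apply Theorem 6 with $G$ a fine grid in $[0,1]^n$. □

## 7 Conclusion

We have shown that every branching proof for a lattice-free polytope yields, after pruning, a minimal lifting. Requiring each leaf to reproduce one facet exactly makes the lifting rigid, and extreme when $\pi$ is extreme. Such proofs always exist, with a size that depends only on the number of rows. For maximal lattice-free polytopes, facet proofs of larger size reproduce every minimal lifting on any finite set of columns. For Type 3 triangles, formula (7) gives an extreme inequality without the condition in Theorem 1.

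Formula (7) is short enough to be tested in a cut generator. The trees of Theorem 5 are large, and we make no claim about the time needed to find them. It remains open how small a facet proof can be, and how to choose one for a given tableau.
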